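# A One-Phase Proof of Consistent Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bhatia, Jain, Kamalaruban and Kar that their hard thresholding algorithm CRR is consistent when an oblivious adversary corrupts a constant fraction of the responses. Their argument has a coarse and a fine phase, and must control how the thresholded set changes when the model is perturbed. Ours has one phase and needs no such control. The CRR update is driven by a subgradient of a convex function, so it suffices to bound the radial component of that subgradient on a lattice. A single Gaussian identity supplies this bound. The resulting error is $O\big(\sigma\sqrt{(d+\log(1/\delta))/n}\big)$, which removes a logarithmic factor from the original guarantee.

## 1 Introduction

In Robust Least Squares Regression (RLSR) one observes covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and responses

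$$y=X^\top w^*+b^*+\xi, \tag{1}$$

where $\xi$ is Gaussian noise of level $\sigma$ and $b^*$ is a sparse vector of arbitrarily large corruptions. The goal is to estimate $w^*$.

Bhatia, Jain, Kamalaruban and Kar [2, Theorem 4] showed that their algorithm CRR converges linearly to error $\widetilde O(\sigma\sqrt{d/n})$, even if a constant fraction of the entries of $b^*$ are nonzero, provided $b^*$ is independent of the data. Reaching error $O(\sigma)$ is routine. Going further is difficult because hard thresholding is discontinuous and every iteration reuses the same sample. A bound proved at one fixed model therefore does not obviously transfer to nearby models, or to the iterates. We show that convexity performs this transfer.

## 2 Related Works

We compare earlier consistency proofs on three points: which estimator they treat, whether they need fresh samples as the algorithm runs, and which technique they use.

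**Table 1:** Consistency proofs under oblivious corruptions.

| Paper | Estimator | Fresh samples | Technique |
|---|---|---|---|
| Bhatia et al., 2016 [3] | CRR | No | Two phases, mass of false alarms |
| Bhatia et al., 2017 [2] | CRR | No | Two phases, stability of the thresholded set |
| Suggala et al., 2019 [14] | AdaCRR | Yes | Randomized adaptive thresholds |
| Pesme & Flammarion, 2020 [9] | SGD on the $\ell_1$ loss | Yes | Stochastic approximation |
| Tsakonas et al., 2014 [15]; d'Orsi et al., 2021 [8] | Huber minimizer | No | Local strong convexity |
| d'Orsi et al., 2021 [8] | Iterated medians | Yes | Concentration of medians |
| **This paper** | **CRR** | **No** | **One phase, convexity** |

The closest works are [2] and its precursor [3], which contain the only proofs of the theorem that we know. The coarse phase of [2] reaches error $O(\sigma)$, as does the earlier TORRENT algorithm [4]. The fine phase locates the random threshold and builds fine nets over models, thresholds and orthogonal directions. It then counts the coordinates that cross the threshold under rounding, and estimates truncated Gaussian integrals case by case. We need none of these steps.

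The other works in the table change the estimator and tolerate many more corruptions. In particular, d'Orsi, Novikov and Steurer [8] give a short proof that the Huber minimizer attains the rate obtained here. These results do not address the iterates of CRR.

Our ingredients are classical.

- The convex function attached to a nearest-point map is due to Asplund [1]. Cyclic monotonicity and local bounds on subgradients are in Rockafellar [12, §24].
- Convexity is a familiar way to make pointwise estimates uniform; see Pollard [11]. Shen et al. [13, Lemma 1] prove subgradient bounds resembling our Lemma 6 for convex robust losses.
- Splitting a Gaussian vector into a part seen by a nonlinearity and an independent remainder is the device of Brillinger [6] and of Plan and Vershynin [10].
- Lemma 3(i) is the usual hard thresholding inequality [5], and (R1) and (R2) below are versions of the subset conditions of [4]. The coarse phase of [2] uses the same tools.

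## 3 Our Contributions

We prove one inequality,

$$\text{next error}\ \le\ \tfrac12\,\text{current error}+O\Big(\sigma\sqrt{(d+\log(1/\delta))/n}\Big),$$

which with probability $1-\delta$ holds for every current model at once. The only outside results used are the Gaussian tail bound and the standard bound on the singular values of a Gaussian matrix. We keep the algorithm, the adversary and the constant $1/10000$ of [2]. We need only $k\ge k^*$, as in the statement of [3], where [2] asks for $k\ge2k^*$.

**Discussion on Problem Setting**: We assume $d\le n/10^4$ and $\delta\ge e^{-n/200}$. Neither condition is printed in Theorem 4 of [2]. However, its proof rests on Lemma 6 of [2], which assumes the first and has failure probability $n^{-5}\ge e^{-n/200}$. Our step count also makes explicit a dependence on the covariate distribution that [2] suppresses. Appendix C, which is not part of the proof, shows that the printed statement is false without qualifications of these kinds.

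**Paper Organization**: Section 4 fixes the model and Section 5 rewrites the algorithm. Section 6 states the theorem and its lemmas, which are proved in Appendices A and B.

## 4 Problem Formulation

In (1), the $x_i\sim\mathcal N(0,\Sigma)$ are independent with $\Sigma\succ0$, and $w^*$ is fixed. The noise is $\xi=\sigma\zeta$, where $\zeta\sim\mathcal N(0,I_n)$ is independent of $X$. The vector $b^*$ has at most $k^*$ nonzero entries and is independent of $(X,\zeta)$. We condition on $b^*$ and treat it as fixed.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a_S$ for the restriction of $a$ to the coordinates in $S$. The operator $\mathrm{HT}_k$ keeps the $k\ge1$ entries of largest magnitude, breaking ties by index, and sets the rest to zero. Thus $\mathrm{HT}_k(a)$ is a $k$-sparse vector nearest to $a$.

With $P_X=X^\top(XX^\top)^{-1}X$, the iterates of CRR [2, Algorithm 1] are

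$$b^0=0,\qquad b^{t+1}=\mathrm{HT}_k\big(P_Xb^t+(I-P_X)y\big),\qquad w^t=(XX^\top)^{-1}X(y-b^t).$$

## 5 CRR: A Recursion for the Model Error

Replacing $(X,w^*)$ by $(\Sigma^{-1/2}X,\Sigma^{1/2}w^*)$ leaves $y$, $P_X$ and $b^t$ unchanged, and replaces $w^t$ by $\Sigma^{1/2}w^t$. We therefore take $\Sigma=I$ in the lemmas and in the proof of Theorem 1.

For $u\in\mathbb R^d$ define

$$z_u=\xi+X^\top u,\qquad s_u=\sqrt{\sigma^2+\|u\|^2},\qquad \Delta_u=\mathrm{HT}_k(b^*+z_u)-b^*,\qquad T(u)=X\Delta_u .$$

If the model error is $u$, then $b^*+z_u$ is the residual and $\Delta_u$ is the error in the next estimate of the corruptions.

Put $u^t=w^*-w^t$. By (1), $u^t=(XX^\top)^{-1}X(b^t-b^*-\xi)$. The vector thresholded at step $t$ equals $y-X^\top w^t=b^*+z_{u^t}$, so $b^{t+1}-b^*=\Delta_{u^t}$. Hence

$$u^0=-(XX^\top)^{-1}X(b^*+\xi),\qquad u^{t+1}=(XX^\top)^{-1}\big(T(u^t)-X\xi\big). \tag{2}$$

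It remains to bound $\|T(u)\|$ for all $u$.

## 6 Consistency Guarantees for CRR

**Theorem 1.** *Let $k^*\le k\le n/10^4$, $d\le n/10^4$ and $e^{-n/200}\le\delta<1$. Put $\rho=2\sqrt d+\sqrt{2\log(7/\delta)}$. With probability at least $1-\delta$, for all $t\ge0$,*

$$\big\|\Sigma^{1/2}(w^t-w^*)\big\|\le\frac{\rho}{\sqrt n}\left(28\,\sigma+2^{1-t}\,\frac{\|b^*\|}{\sqrt n}\right).$$

**Corollary 2.** *Let $\lambda=\lambda_{\min}(\Sigma)$. On the same event, for every $\epsilon>0$,*

$$\|w^t-w^*\|\le\epsilon+\frac{30\,\sigma\rho}{\sqrt{\lambda n}}\qquad\text{whenever}\qquad t\ge t_0:=\log_2\frac{\|b^*\|}{\sqrt n\,(\sigma+\epsilon\sqrt\lambda)} .$$

This gives Theorem 4 of [2]. For the error, $\rho=O\big(\sqrt{d\log(nd/\delta)}\big)$. For the number of steps,

$$t_0\le\log_2\frac{\|b^*\|}{\sigma k+\epsilon}+\log_2\max\Big\{\frac{k}{\sqrt n},\frac1{\sqrt{\lambda n}}\Big\}.$$

For each fixed covariate distribution, this is the count $O\big(\log\frac{\|b^*\|}{\sigma k+\epsilon}+\log\frac nd\big)$ of [2], with negative logarithms read as zero. The implied constant is absolute if, for instance, $d\le n^{0.99}$ and $\lambda\ge1/n$. No absolute constant works for all $d$ and $\Sigma$ (Appendix C), whereas $t_0$ is valid throughout.

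For the analysis, let $\mu=\sigma\rho/\sqrt n$ denote the target accuracy. The hypotheses of Theorem 1 are in force from now on.

**Convexity**: The following deterministic lemma contains the two inequalities we need about thresholding. The second bounds a component of $T(u)$ by the *radial* component of $T$ at another point, up to a term involving $T(0)$.

**Lemma 3.** *For all $u,v\in\mathbb R^d$:*

*(i) $\|\Delta_u\|^2\le2\langle z_u,\Delta_u\rangle$;*

*(ii) $\langle T(u),v-u\rangle\le\langle T(v),v\rangle-\langle T(0),u\rangle$.*

**Regularity of the data**: We next collect some standard Gaussian estimates.

**Lemma 4.** *With probability at least $1-6\delta/7$:*

*(R1) $XX^\top\succeq\frac34nI$ and $\|\xi\|\le\frac98\sigma\sqrt n$;*

*(R2) $\|(z_u)_S\|\le\frac15s_u\sqrt n$ for all $u\in\mathbb R^d$ and all $S$ with $|S|\le2k$;*

*(R3) $\|Xa\|\le\rho\|a\|$ for each of the three vectors $a=b^*,\ \xi,\ \Delta_0$.*

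Since $\Delta_u$ is $2k$-sparse, (R2) gives $\langle z_u,\Delta_u\rangle\le\frac15s_u\sqrt n\,\|\Delta_u\|$. Combined with Lemma 3(i), this yields, for all $u$,

$$\|\Delta_u\|\le0.4\,s_u\sqrt n,\qquad\langle z_u,\Delta_u\rangle\le0.08\,n\,s_u^2. \tag{3}$$

**Radial bound**: Let $\mathcal L=h\mathbb Z^d$ with $h=40\sigma/\sqrt n$. If $\sigma=0$, let $\mathcal L=\mathbb R^d$ instead. Every point of $\mathbb R^d$ lies within $h\sqrt d/2\le10\mu$ of $\mathcal L$.

**Lemma 5.** *Outside an event of probability at most $\delta/7$, the bounds (3) imply*

$$\langle T(v),v\rangle\le n\big(0.09\|v\|^2+0.4\,\mu\|v\|\big)\qquad\text{for all }v\in\mathcal L. \tag{4}$$

**Global bound**: Convexity extends (4) to every point and every direction.

**Lemma 6.** *If (R3), (3) and (4) hold, then $\|T(u)\|\le n\,(0.36\|u\|+9\mu)$ for all $u\in\mathbb R^d$.*

Substituting Lemma 6 into (2) proves Theorem 1.

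## A Gaussian Guarantees

We use the tail bound $\Pr(\mathcal N(0,1)>a)\le e^{-a^2/2}$ for $a\ge0$, and the following result.

**Fact 7** ([7, Theorem II.13]). *Let $A$ be a $p\times q$ matrix of independent standard normal entries, and let $a\ge0$. Then $\Pr(\|A\|>\sqrt p+\sqrt q+a)\le e^{-a^2/2}$. If $p\le q$, its smallest singular value satisfies $\Pr(s_{\min}(A)<\sqrt q-\sqrt p-a)\le e^{-a^2/2}$.*

*Proof of Lemma 4.* Let $\tau=\sqrt{2\log(7/\delta)}$, so that $e^{-\tau^2/2}=\delta/7$. The hypotheses give $n\ge10^4$, $\tau\le0.102\sqrt n$, and $\sqrt{d+1},\sqrt{2k}\le0.015\sqrt n$.

Append the row $\zeta^\top$ to $X$. The result is a standard Gaussian $(d+1)\times n$ matrix $Z$ with $z_u=Z^\top(u,\sigma)$, and $\|(u,\sigma)\|=s_u$.

(R1) Except with probability $2\delta/7$, all singular values of $Z$ lie in $[\frac78\sqrt n,\frac98\sqrt n]$. Apply $Z^\top$ to the vectors $(u,0)$ and $(0,\sigma)$.

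(R2) The number $N$ of sets of $2k$ columns satisfies

$$\log N\le2k\log\frac{en}{2k}\le\frac{n\log(5000e)}{5000},$$

so $\sqrt{2\log N}\le0.062\sqrt n$. Apply Fact 7 to each of these submatrices of $Z$, with $a=\sqrt{2\log N}+\tau$. Except with probability $\delta/7$, they all have norm at most $(0.015+0.015+0.062+0.102)\sqrt n<\sqrt n/5$.

(R3) Each of the three vectors $a$ is independent of $X$. Given $a$, the vector $Xa$ is distributed as $\|a\|$ times a standard Gaussian vector in $\mathbb R^d$. By Fact 7 with $q=1$, the latter has norm at most $\sqrt d+1+\tau\le\rho$, except with probability $\delta/7$. ∎

## B Convergence Proofs for CRR

*Proof of Theorem 1.* By Lemmas 4 and 5, with probability at least $1-\delta$ all of (R1)–(R3), (3) and (4) hold. In particular $\|X\xi\|\le\frac98n\mu$. By (2) and Lemma 6,

$$\|u^{t+1}\|\le\tfrac43\big(0.36\|u^t\|+9\mu+\tfrac98\mu\big)\le\tfrac12\|u^t\|+14\mu,\qquad\|u^0\|\le\frac{2\rho\|b^*\|}{n}+2\mu .$$

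Induction gives $\|u^t\|\le2^{1-t}\rho\|b^*\|/n+28\mu$. ∎

*Proof of Corollary 2.* For $t\ge t_0$, the bracket in Theorem 1 is at most $30\sigma+2\epsilon\sqrt\lambda$. Divide by $\sqrt\lambda$ and use $\rho\le\sqrt n/2$. ∎

*Proof of Lemma 3.* The vector $\Delta_u$ is a point nearest to $z_u$ in the set $K=\{b-b^*:\|b\|_0\le k\}$. It therefore attains the maximum in

$$G(u)=\max_{\Delta\in K}\Big\{\langle\xi+X^\top u,\Delta\rangle-\tfrac12\|\Delta\|^2\Big\}.$$

Since $k\ge k^*$, we have $0\in K$. So $G(u)\ge0$, which is (i).

Using $\Delta_u$ as a candidate in the maximum defining $G(v)$ gives

$$G(v)\ge G(u)+\langle T(u),v-u\rangle .$$

That is, $T(u)$ is a subgradient of the convex function $G$ at $u$. Add this inequality for the three pairs $(u,v)$, $(v,0)$ and $(0,u)$. The values of $G$ cancel, leaving (ii). ∎

*Proof of Lemma 5.* If $\sigma=0$, then $\langle T(v),v\rangle=\langle z_v,\Delta_v\rangle$ and (4) follows from (3). So let $\sigma>0$. Fix $v\ne0$ and put

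$$g_v=\frac1{s_v}\left(\frac{\sigma}{\|v\|}X^\top v-\frac{\|v\|}{\sigma}\,\xi\right).$$

The vectors $X^\top v\sim\mathcal N(0,\|v\|^2I_n)$ and $\xi\sim\mathcal N(0,\sigma^2I_n)$ are independent. Hence $g_v\sim\mathcal N(0,I_n)$, and $g_v$ is jointly Gaussian and uncorrelated with $z_v=X^\top v+\xi$. So $g_v$ is independent of $z_v$. Because $b^*$ is fixed, $\Delta_v$ is a function of $z_v$ alone, and therefore

$$\Pr\big(\langle g_v,\Delta_v\rangle>a\|\Delta_v\|\big)\le e^{-a^2/2}\qquad(a\ge0).$$

Apply this at every nonzero $v\in\mathcal L$ with $a=\rho+\|v\|/h$. The failure probabilities sum to at most

$$e^{-\rho^2/2}\Big(\sum_{m\in\mathbb Z}e^{-m^2/2}\Big)^d\le\frac\delta7\,e^{-2d}\big(1+\sqrt{2\pi}\big)^d\le\frac\delta7 .$$

Suppose no failure occurs. The definitions of $z_v$ and $g_v$ give the identity

$$X^\top v=\frac{\|v\|^2}{s_v^2}\,z_v+\frac{\sigma\|v\|}{s_v}\,g_v .$$

Take the inner product with $\Delta_v$ and use (3). The factors $s_v$ cancel:

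$$\langle T(v),v\rangle\le0.08\,n\|v\|^2+0.4\,\sigma\sqrt n\,\|v\|\Big(\rho+\frac{\|v\|}h\Big)=n\big(0.09\|v\|^2+0.4\,\mu\|v\|\big).$$

At $v=0$, (4) is trivial. ∎

*Proof of Lemma 6.* By (R3) and (3), $\|T(0)\|\le\rho\|\Delta_0\|\le0.4\,n\mu$. We may thus assume $u\ne0$ and $T(u)\ne0$. Put

$$r=\|u\|+20\mu,\qquad\theta=T(u)/\|T(u)\|,$$

and choose $v\in\mathcal L$ within $10\mu$ of $u+(r+10\mu)\theta$. Then $\langle\theta,v-u\rangle\ge r$ and $\|v\|\le2r$. By Lemma 3(ii) and (4),

$$r\|T(u)\|\le\langle T(u),v-u\rangle\le\langle T(v),v\rangle+r\|T(0)\|\le n\big(0.36\,r^2+1.2\,\mu r\big).$$

Dividing by $r$ gives $\|T(u)\|\le n(0.36\|u\|+8.4\mu)$. ∎

## C Necessity of the Qualifications

The examples below concern only the wording of Theorem 4 in [2]. Nothing above depends on them.

**Dimension**: If $d=n$, then $P_X=I$ and $b^t=0$ for all $t$. The error is $(X^\top)^{-1}(b^*+\xi)$ at every step, which is unbounded in $b^*$.

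**Confidence**: Take $d=1$, $\Sigma=1$, $\sigma=0$, $w^*=0$, $k=2$ and $b^*=(1,0,\dots,0)$. For an absolute constant $C$, with probability at least $e^{-Cn}$ we have

$$x_1\in[10\sqrt n,11\sqrt n],\qquad x_2,x_3\in[\sqrt n,2\sqrt n],\qquad|x_i|\le1\quad(i>3).$$

Let $Q=\sum_ix_i^2$ and $J=[x_1/Q,\,1/x_1]$. Then $w^0=x_1/Q\in J$. If $w^t\in J$, the first residual has magnitude at most $9n/Q$, while the second and third have magnitude at least $10n/Q$. So CRR selects coordinates 2 and 3, and

$$w^{t+1}=\big(x_1+w^t(x_2^2+x_3^2)\big)/Q\in J.$$

The error thus never falls below $1/(13\sqrt n)$, and the conclusion fails for $\delta<e^{-Cn}$ and small $\epsilon$.

**Step count**: Take $\Sigma=I$ and $d=k=2k^*=n/10^4$, and let $U$ be the set of uncorrupted coordinates. By Fact 7, with probability tending to one,

$$\|XX^\top\|\le2n,\qquad\|\xi\|^2\le2n\sigma^2,\qquad\|X(b^*+\xi)\|\ge\tfrac12\sqrt d\,\|b^*+\xi\|,$$

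and $\|(z_u)_U\|\ge\frac12\sqrt n\,\|u\|$ for all $u$. Thresholding keeps at least the $k/2$ largest coordinates in $U$, so $\|\Delta_u\|^2\ge k\|u\|^2/8$. By Lemma 3(i),

$$\langle T(u),u\rangle=\langle z_u-\xi,\Delta_u\rangle\ge\tfrac14\|\Delta_u\|^2-\|\xi\|^2\ge\tfrac k{32}\|u\|^2-2n\sigma^2 .$$

By (2), there are absolute constants $c,C>0$ such that $\|u^{t+1}\|\ge c\|u^t\|$ whenever $\|u^t\|\ge C\sigma$. This has two consequences.

- Let $\sigma=\epsilon=1$, $\delta=1/2$ and $\|b^*\|=k$. Then $\|u^0\|=\Omega(\sqrt n)$, so reaching the stated error $O(\sqrt{\log n})$ takes $\Omega(\log n)$ steps. With an absolute constant, the printed count would be $O(1)$.
- Let $\sigma=0$ and $b^*\ne0$. Then $u^t\ne0$ for all $t$. Replacing $X$ by $\sqrt\lambda X$ multiplies every error by $\lambda^{-1/2}$, so the number of steps needed to reach error $\epsilon$ must depend on $\Sigma$.
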